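# A short proof of universal consistency for kernel machines with missing responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Liu and Goldberg (2020) introduced a kernel machine for responses missing at random. Their main theorem states that it is universally consistent when either of two working models is correct. We give a one-page proof that uses the first-order condition of ridge regression, the Cauchy–Schwarz inequality and Markov's inequality. It needs no entropy condition and allows a wider range of tuning parameters. When the limiting propensity score is bounded away from zero, it needs no rate for either working model. In the remaining case we use two conventions that are implicit in the original paper, and we show that the theorem is false if either is dropped. We also give a short proof of the companion theorem for the weighted-complete-case kernel machine, and improve both learning rates.

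**MSC2020 subject classifications:** Primary 62G08; secondary 62D10.
**Keywords and phrases:** Kernel machines, missing responses, double robustness, ridge regression, oracle inequality, learning rate.

## 1. Introduction

In many surveys and clinical studies the covariates are recorded for every unit, while the response is recorded only for a subsample chosen according to the covariates. A predictor can then be fitted by weighting each complete case by the inverse of its estimated probability of being observed. Adding a term built from a model for the response gives the augmented method of Robins et al. (1994), which tolerates an error in one of the two models.

Liu and Goldberg (2020), henceforth LG, constructed kernel machines of both kinds. Their main result (LG, Theorem 4.2) is the universal consistency of the augmented, or doubly-robust, machine. The difficulty is that the working models and the predictor are fitted on the same sample. LG control the augmented loss uniformly over a growing ball of functions. Their proof (Appendices C.6–C.9, building on C.3–C.4) uses covering numbers, two forms of Hoeffding's inequality and the functional delta method.

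Several lines of earlier work bear on this problem. Rubin and van der Laan (2005, 2007) proposed nonparametric regression on doubly-robust pseudo-responses. Kennedy (2023) and Foster and Syrgkanis (2023) gave general error bounds for such two-stage methods, and Anancharoenkij and Ponnoprat (2026) treated a kernel ridge second stage. These three analyses split the sample, so they do not cover the estimator of LG. Kohler (2006) and Fromkorth and Kohler (2011) studied regression with arbitrary additional errors in the responses, measured by their empirical mean square.

For fully observed data, the analysis of ridge regression through empirical covariance operators was developed by De Vito et al. (2005) and Smale and Zhou (2007), among others. Mourtada and Rosasco (2022) gave an elementary analysis for independent observations and a regression function in the Hilbert space. Estimated pseudo-responses, however, are dependent and may be biased.

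In this paper we combine the pseudo-response, the empirical mean square of its error, and the covariance comparison. None of the three is new; our contribution is the short proof that they give together. The doubly-robust machine is ridge regression on a pseudo-response, a fact that LG use for computation in their equation (3.13). Its first-order condition shows that an error in the responses costs only its empirical mean square, however it depends on the data. What remains is to bound the variances of two Hilbert-space averages. The consistency proof therefore involves no covering, symmetrization, exponential inequality or delta method.

Section 2 fixes notation and Section 3 defines the estimators. Section 4 states the results, with theorems and corollaries numbered as in LG. Section 5 concludes, and Appendix A contains the proofs. The proof of the main theorem consists of (2.1), (2.2), Lemma 3.1 and Appendices A.2–A.3.

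## 2. Preliminaries

Let $X$ and $Y$ take values in compact sets $\mathcal X\subset\mathbb R^\ell$ and $\mathcal Y\subset\mathbb R$, and let $R\in\{0,1\}$ indicate that $Y$ is observed. The data are $n$ independent copies of $(R,X,RY)$. Put $\pi^0(X)=\mathrm P(R=1\mid X)$ and $\mu^0(X)=\mathrm E(Y\mid X)$.

**Assumption 2.1.** *Given $X$, the variables $R$ and $Y$ are independent.*

**Assumption 2.2.** *$\pi^0\ge 2c$ on $\mathcal X$ for some $c\in(0,1/2)$.*

Let $\mathcal P$ be the class of distributions satisfying both assumptions. We write $\mathbb P_n$ for the sample average, $\|v\|_n^2=\mathbb P_n v^2$, and $\|f\|_{\mathrm P}^2=\int f^2\,d\mathrm P_X$.

Let $\mathcal H$ be the separable reproducing kernel Hilbert space of a kernel $k$ with $k(x,x)\le1$. With $k_x=k(\cdot,x)$ we have $f(x)=\langle f,k_x\rangle$ and $\|k_x\|_{\mathcal H}\le1$. The kernel is universal, that is, $\mathcal H$ is dense in $C(\mathcal X)$.

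The loss $L(y,t)\ge0$ is convex in $t$, is $C_L(u)$-Lipschitz in $t\in[-u,u]$ for every $u>0$, and satisfies $L(y,0)\le1$. The risk is $\mathcal R(f)=\mathrm EL(Y,f(X))$, and $\mathcal R^*$ is its infimum over measurable functions. For $\lambda>0$ let $f_\lambda$ minimize $J(f)=\lambda\|f\|_{\mathcal H}^2+\mathcal R(f)$ over $\mathcal H$. This minimizer, like those below, exists and is unique because the objective is continuous and strongly convex.

We use two standard facts. The first is

$$A_2(\lambda)\equiv J(f_\lambda)-\mathcal R^*\longrightarrow0\qquad(\lambda\to0).\tag{2.1}$$

Indeed, replacing $f$ by $f1_{\{|f|\le u\}}$ raises the risk by at most $\mathrm P(|f(X)|>u)$. A function bounded by $u$ is an $L^1(\mathrm P_X)$-limit of continuous functions bounded by $u$, hence of members of $\mathcal H$ bounded by $u+1$. The risks converge by the Lipschitz property. Thus $\inf_{\mathcal H}\mathcal R=\mathcal R^*$, which gives (2.1).

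The second concerns random vectors $U_i$ in a Hilbert space with $\mathrm E\|U_i\|^2\le s_n^2$ and $\mathrm E\langle U_i,U_j\rangle=0$ for $i\ne j$. Expanding the square gives $\mathrm E\|\mathbb P_nU\|^2\le s_n^2/n$, so by Markov's inequality

$$\|\mathbb P_nU\|=\mathrm O_p(s_nn^{-1/2}).\tag{2.2}$$

## 3. Kernel machines with missing responses

### 3.1. Weighted-complete-case kernel machines

Given an estimator $\widehat\pi:\mathcal X\to(0,1]$ of $\pi^0$, the first machine of LG is

$$f^{\mathrm W}=\arg\min_{f\in\mathcal H}\ \lambda\|f\|_{\mathcal H}^2+\mathbb P_n\frac{R\,L(Y,f(X))}{\widehat\pi(X)}.\tag{3.1}$$

### 3.2. Doubly-robust kernel machines

For the second machine the loss is $L(y,t)=(y-t)^2$. Hence $\mathcal Y\subset[-1,1]$ and $\mathcal R(f)-\mathcal R^*=\|f-\mu^0\|_{\mathrm P}^2$.

Let $F(\cdot\mid x,\beta)$, $\beta\in\mathbb B\subset\mathbb R^r$, be distribution functions of laws on $\mathcal Y$. They form a model for $Y$ given $X=x$, with true parameter $\beta^0$ and estimator $\widehat\beta$. Put $H(x,\beta,t)=\int(y-t)^2\,dF(y\mid x,\beta)$ and define

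$$f^{\mathrm{DR}}=\arg\min_{f\in\mathcal H}\ \lambda\|f\|_{\mathcal H}^2+\mathbb P_n\left[\frac{R\{Y-f(X)\}^2}{\widehat\pi(X)}+\Big\{1-\frac R{\widehat\pi(X)}\Big\}H(X,\widehat\beta,f(X))\right].\tag{3.2}$$

**Assumption 3.1.** *$F(y\mid x,\beta)$ is continuously differentiable in $\beta$ for each $x$ and $y$.*

**Assumption 3.2.** *There are a nonrandom function $\pi^*$ and a point $\beta^*\in\mathbb B$ such that $\|\widehat\pi-\pi^*\|_\infty\to0$ and $\widehat\beta\to\beta^*$ in probability.*

The mean of the working model is

$$\mu(x,\beta)=\int y\,dF(y\mid x,\beta)=1-\int_{-1}^1F(y\mid x,\beta)\,dy.\tag{3.3}$$

It lies in $[-1,1]$ and is continuous in $\beta$ by dominated convergence. Write $\widehat\mu=\mu(\cdot,\widehat\beta)$ and $\mu^*=\mu(\cdot,\beta^*)$, and define the pseudo-response

$$Z(\pi,\mu)=\mu(X)+\frac{R\{Y-\mu(X)\}}{\pi(X)}.$$

**Lemma 3.1.** *$f^{\mathrm{DR}}$ is the minimizer of $\lambda\|f\|_{\mathcal H}^2+\|Z(\widehat\pi,\widehat\mu)-f\|_n^2$.*

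*Proof.* As a function of $t=f(X)$, the bracket in (3.2) is $t^2-2tZ(\widehat\pi,\widehat\mu)$ plus a term free of $t$. □

## 4. Theoretical results

### 4.1. Assumptions and conditions

The following requirements are taken from LG.

**Assumption 4.1.** *$\widehat\pi\ge c_n>0$ on $\mathcal X$, where $1/c_n=\mathrm O(n^d)$ and $0\le d<1/2$.*

**Assumption 4.2.** *$A_2(\lambda)\le b\lambda^\gamma$ for some $b>0$ and $\gamma\in(0,1]$, and all $\lambda>0$.*

**Condition 4.1.** *$C_L(u)\le mu^q$ for some $m\ge1$ and $q\ge0$, and all $u\ge1$.*

LG also bound $\widehat\pi$ away from one, and assume that the unit ball of $\mathcal H$ has supremum-norm $\epsilon$-entropy $\mathrm O(\epsilon^{-2p})$ for some $p>0$. We need neither. To compare results we use their exponent

$$\kappa_q=\min\Big(\frac1{2p+2},\frac12-d\Big)-\frac{(q+1)d}2,$$

which satisfies $\kappa_q<1/2$ and $\kappa_1<1/2-d$.

Two features of the setting of LG are not spelled out in their assumptions. We use them only where we say so.

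**Convention 4.1.** *(a) The estimator $\widehat\pi$ is computed from $(R_i,X_i)_{i\le n}$. (b) The smoothness in Assumption 3.1 is uniform in $(x,y)$, in the sense that $\beta\mapsto F(\cdot\mid\cdot,\beta)$ is locally Lipschitz for the supremum norm.*

Part (a) holds for any regression of $R$ on $X$, which is how LG estimate $\pi^0$. Part (b) reflects their Appendix C.8, which applies the delta method uniformly in $x$. By compactness, (b) holds whenever $\mathbb B$ is open or convex and the derivative of $F$ is jointly continuous.

### 4.2. Results for the weighted-complete-case kernel machines

**Theorem 4.1.** *Suppose that Condition 4.1 holds and $\|\widehat\pi-\pi^0\|_\infty\to0$ in probability. If $\lambda_n\to0$ and $n\lambda_n^{q+1}\to\infty$, then $\mathcal R(f^{\mathrm W})\to\mathcal R^*$ in probability for every $\mathrm P\in\mathcal P$.*

**Corollary 4.1.** *Suppose also that Assumption 4.2 holds and $\|\widehat\pi-\pi^0\|_\infty=\mathrm O_p(n^{-1/2})$. With $\lambda_n=n^{-1/(2\gamma+q+1)}$,*

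$$\mathcal R(f^{\mathrm W})-\mathcal R^*=\mathrm O_p\big(n^{-\gamma/(2\gamma+q+1)}\big).$$

LG require $n^{2\kappa_q}\lambda_n^{q+1}\to\infty$ and obtain the rate $n^{-2\kappa_q\gamma/(2\gamma+q+1)}$. Since $2\kappa_q<1$, both of their statements follow.

### 4.3. Results for the doubly-robust kernel machines

The main theorem is the following.

**Theorem 4.2.** *Suppose that Assumptions 3.1, 3.2 and 4.1 hold, that $\lambda_n\to0$, and that $\lambda_n\ge n^{d-1/2}$ for large $n$. Then $\mathcal R(f^{\mathrm{DR}})\to\mathcal R^*$ in probability for every $\mathrm P\in\mathcal P$, in each of the following cases:*

*(i) $\pi^*=\pi^0$;*

*(ii) $\beta^*=\beta^0$ and $\inf\pi^*>0$;*

*(iii) $|\widehat\beta-\beta^0|=\mathrm O_p(n^{-1/2})$, under Convention 4.1.*

**Remark 4.1.** LG assume $\lambda_nn^{\kappa_1}\to\infty$, which implies our lower bound on $\lambda_n$. Their first alternative, $\|\widehat\pi-\pi^0\|_\infty=\mathrm O_p(n^{-1/2})$, is contained in (i). Their second alternative is (iii). Case (ii) shows that the second alternative needs neither the rate nor the convention when $\inf\pi^*>0$. This is so whenever $d=0$, or $\pi^*$ is continuous and positive.

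Thus Convention 4.1 enters the theorem only when $\inf\pi^*=0$. In that case it cannot be omitted.

**Proposition 4.1.** *If either part of Convention 4.1 is dropped, case (iii) is false, even under all the other hypotheses of Theorem 4.2 of LG.*

**Corollary 4.2.** *Suppose that $\mathrm P\in\mathcal P$ and that Assumptions 3.1, 3.2, 4.1 and 4.2 and Convention 4.1 hold. Suppose that $\|\widehat\pi-\pi^0\|_\infty$ or $|\widehat\beta-\beta^0|$ is $\mathrm O_p(n^{-1/2})$. If $\lambda_n=n^{-\rho}$ with $0<\rho<1/2-d$, then*

$$\mathcal R(f^{\mathrm{DR}})-\mathcal R^*=\mathrm O_p(n^{-\gamma\rho}).$$

The rate in Corollary 4.2 of LG tends to zero only if $\kappa_1>0$, and it is then the case $\rho=\kappa_1/(\gamma+1)$. Every larger admissible $\rho$ gives a faster rate.

## 5. Conclusion and discussion

Under the quadratic loss, the working models affect the doubly-robust machine only through $n$ pseudo-responses. Measuring their error in the empirical norm avoids the uniform control of the loss in the original proof. The proof of Theorem 4.2 uses the parametric model only to show that $\widehat\mu$ converges. Any uniformly bounded estimator with $\|\widehat\mu-\mu^*\|_n\to0$ in probability would serve in cases (i) and (ii), with $\mu^*=\mu^0$ in the latter. We do not claim that the learning rates are optimal.

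## Appendix A: Proofs

Throughout, $\lambda=\lambda_n\le1$. Appendices A.2 and A.3 do not depend on A.1.

### A.1. Proof of Theorem 4.1 and Corollary 4.1

We bound the error in the weights multiplicatively, and then follow the Rademacher argument of Bartlett and Mendelson (2002). The contraction step is due to Ledoux and Talagrand (1991), and we include its proof in the form given by Meir and Zhang (2003).

*Proof.* Put $\epsilon=\|\widehat\pi/\pi^0-1\|_\infty\le\|\widehat\pi-\pi^0\|_\infty/(2c)$. By (2.1) and Assumption 4.2 respectively, the two statements follow from

$$\mathcal R(f^{\mathrm W})-\mathcal R^*\le A_2(\lambda)+\mathrm O_p(1)\big\{\epsilon+n^{-1/2}\lambda^{-(q+1)/2}\big\}.\tag{A.1}$$

Let $\widehat J$ be the objective in (3.1), and let $J_n$ be the same objective with $\pi^0$ in place of $\widehat\pi$. By Assumption 2.1, $\mathrm EJ_n(f)=J(f)$. Let $B=(c\lambda)^{-1/2}$ and

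$$G=\sup_{\|f\|_{\mathcal H}\le B}(J-J_n)(f)-(J-J_n)(f_\lambda).$$

Since $J(f_\lambda)\le J(0)\le1$, we have $\|f_\lambda\|_{\mathcal H}\le B$, so $G\ge0$. For the same reason $J_n(f_\lambda)=\mathrm O_p(1)$.

With probability tending to one, $\epsilon\le1/2$. Then $\widehat\pi\ge c$, so $\lambda\|f^{\mathrm W}\|_{\mathcal H}^2\le\widehat J(0)\le1/c$ and $\|f^{\mathrm W}\|_{\mathcal H}\le B$. As $L\ge0$, we also have $(1-\epsilon)\widehat J\le J_n\le(1+\epsilon)\widehat J$. Hence $J_n(f^{\mathrm W})\le(1+4\epsilon)J_n(f_\lambda)$, and

$$J(f^{\mathrm W})-J(f_\lambda)\le G+4\epsilon J_n(f_\lambda).$$

It remains to bound $\mathrm EG$. The functions $\phi_i(t)=R_iL(Y_i,t)/\pi^0(X_i)$ are $M$-Lipschitz on $[-B,B]$, with $M=mB^q/(2c)$. For independent uniform signs $\sigma_i$, and with suprema over the same ball,

$$\mathrm EG\le\frac2n\mathrm E\sup_f\sum_i\sigma_i\phi_i(f(X_i))\le\frac{2M}n\mathrm E\sup_f\sum_i\sigma_if(X_i)=2MB\,\mathrm E\|\mathbb P_n(\sigma k_X)\|_{\mathcal H}\le\frac{2MB}{\sqrt n}.$$

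For the first inequality, write $J$ as the mean of an independent copy of $J_n$, apply Jensen's inequality, and exchange the $i$th observation with its copy when $\sigma_i=-1$. For the second, condition on everything except $\sigma_i$ and let $a(f)$ be the sum of the other terms. Twice the average over $\sigma_i$ is

$$\sup_{f,g}\big\{a(f)+a(g)+\phi_i(f(X_i))-\phi_i(g(X_i))\big\}\le\sup_{f,g}\big\{a(f)+a(g)+M|f(X_i)-g(X_i)|\big\}.$$

By symmetry in $f$ and $g$ the absolute value may be removed. So each $\phi_i(t)$ in turn may be replaced by $Mt$. Markov's inequality for $G$ now gives (A.1). □

### A.2. Oracle inequality for the doubly-robust kernel machines

**Theorem A.1.** *Split the pseudo-responses in any way as $Z_i(\widehat\pi,\widehat\mu)=\mu^0(X_i)+\xi_i+e_i$, and put $S=\|\mathbb P_n(\xi k_X)\|_{\mathcal H}$. If $\lambda\ge n^{-1/2}$, then*

$$\mathcal R(f^{\mathrm{DR}})-\mathcal R^*\le\mathrm O_p(1)\Big\{A_2(\lambda)+\frac{S^2}\lambda+\|e\|_n^2\Big\}.\tag{A.2}$$

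*Proof.* Let $h=f^{\mathrm{DR}}-f_\lambda$, and define $N,T\ge0$ by

$$N^2=\|h\|_n^2+\lambda\|h\|_{\mathcal H}^2,\qquad T^2=\|\mu^0-f_\lambda\|_n^2+\lambda\|f_\lambda\|_{\mathcal H}^2.$$

At $f^{\mathrm{DR}}$, the objective in Lemma 3.1 has derivative zero in the direction $h$. That is, $\mathbb P_n\{(\mu^0+\xi+e-f^{\mathrm{DR}})h\}=\lambda\langle f^{\mathrm{DR}},h\rangle$. Substitute $f^{\mathrm{DR}}=f_\lambda+h$ and apply the Cauchy–Schwarz inequality to each of the three terms:

$$\begin{aligned}
N^2&=\big[\mathbb P_n\{(\mu^0-f_\lambda)h\}-\lambda\langle f_\lambda,h\rangle\big]+\langle\mathbb P_n(\xi k_X),h\rangle+\mathbb P_n(eh)\\
&\le\big(T+S/\sqrt\lambda+\|e\|_n\big)N.
\end{aligned}\tag{A.3}$$

Next, $h(x)^2=\langle h\otimes h,k_x\otimes k_x\rangle$ in the Hilbert space $\mathcal H\otimes\mathcal H$. With $\Delta=\|\mathbb P_n(k_X\otimes k_X)-\mathrm E(k_X\otimes k_X)\|$, this gives

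$$\|h\|_{\mathrm P}^2\le\|h\|_n^2+\Delta\|h\|_{\mathcal H}^2\le(1+\Delta/\lambda)N^2.\tag{A.4}$$

Since $\|f_\lambda-\mu^0\|_{\mathrm P}^2\le A_2(\lambda)$, (A.3) and (A.4) show that for every sample

$$\|f^{\mathrm{DR}}-\mu^0\|_{\mathrm P}\le\sqrt{A_2(\lambda)}+\sqrt{1+\Delta/\lambda}\,\big(T+S/\sqrt\lambda+\|e\|_n\big).$$

Finally, $\mathrm ET^2=A_2(\lambda)$, and $\Delta/\lambda=\mathrm O_p(1)$ by (2.2). Markov's inequality for $T^2$ gives (A.2). □

### A.3. Proof of Theorem 4.2

*Proof.* For a reference pair $(\bar\pi,\bar\mu)$, take $\xi=Z(\bar\pi,\bar\mu)-\mu^0(X)$ in Theorem A.1. Then

$$e=Z(\widehat\pi,\widehat\mu)-Z(\bar\pi,\bar\mu)=\Big(1-\frac R{\bar\pi}\Big)(\widehat\mu-\bar\mu)+R(Y-\widehat\mu)\Big(\frac1{\widehat\pi}-\frac1{\bar\pi}\Big).\tag{A.5}$$

By (2.1), it suffices to choose the pair so that $S^2/\lambda$ and $\|e\|_n$ tend to zero in probability.

*Cases (i) and (ii).* Take $(\bar\pi,\bar\mu)=(\pi^*,\mu^*)$. In both cases $\inf\pi^*>0$, so the vectors $\xi_ik_{X_i}$ are independent and bounded. They are centered, because Assumption 2.1 gives

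$$\mathrm E(\xi\mid X)=(1-\pi^0/\pi^*)(\mu^*-\mu^0)=0.$$

By (2.2), $S^2/\lambda=\mathrm O_p(1/(n\lambda))=\mathrm o_p(1)$.

The second term of (A.5) tends to zero uniformly, in probability, by Assumption 3.2. The first is at most a constant times $|\widehat\mu-\mu^*|$. Let $\omega_\delta(x)=\sup_{|\beta-\beta^*|<\delta}|\mu(x,\beta)-\mu^*(x)|$. By continuity in $\beta$, this function is measurable and tends to zero pointwise as $\delta\to0$. It is bounded by 2, so $\|\omega_\delta\|_{\mathrm P}\to0$. For every $\eta>0$,

$$\mathrm P(\|\widehat\mu-\mu^*\|_n>\eta)\le\mathrm P(|\widehat\beta-\beta^*|\ge\delta)+\|\omega_\delta\|_{\mathrm P}^2/\eta^2.$$

Letting $n\to\infty$ and then $\delta\to0$ gives $\|e\|_n=\mathrm o_p(1)$.

*Case (iii).* Take $(\bar\pi,\bar\mu)=(\widehat\pi,\mu^0)$, so that

$$\xi=R(Y-\mu^0)/\widehat\pi,\qquad e=(1-R/\widehat\pi)(\widehat\mu-\mu^0).$$

Given $(R_i,X_i)_{i\le n}$, the $\xi_i$ are independent and centered, by Convention 4.1(a) and Assumption 2.1. They are bounded by $2/c_n$, so (2.2) gives $S=\mathrm O_p(n^{d-1/2})$. By Convention 4.1(b) and (3.3), also $\|e\|_n\le\|\widehat\mu-\mu^0\|_\infty/c_n=\mathrm O_p(n^{d-1/2})$. Since $n^{d-1/2}\le\lambda$,

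$$S^2/\lambda+\|e\|_n^2=\mathrm O_p(\lambda),\tag{A.6}$$

which tends to zero. □

### A.4. Proof of Corollary 4.2

*Proof.* By (A.2) and Assumption 4.2 it suffices to prove (A.6). This has been done when $|\widehat\beta-\beta^0|=\mathrm O_p(n^{-1/2})$, so suppose that $\|\widehat\pi-\pi^0\|_\infty=\mathrm O_p(n^{-1/2})$. No rate is now available for $\widehat\beta$, and we round it to a grid.

Let $V\subset\mathbb B$ be a bounded neighborhood of $\beta^*$ on which the map in Convention 4.1(b) is Lipschitz. Choose an $n^{-1/2}$-net $V_n\subset V$ with $\mathrm O(n^{r/2})$ points, and let $\widetilde\beta\in V_n$ be nearest to $\widehat\beta$. Take $(\bar\pi,\bar\mu)=(\pi^0,\mu(\cdot,\widetilde\beta))$. Since $\mathrm P(\widehat\beta\in V)\to1$, (3.3) and (A.5) give $\|e\|_n=\mathrm O_p(n^{-1/2})$.

For fixed $\beta$, let $S_\beta$ be the value of $S$ for the pair $(\pi^0,\mu(\cdot,\beta))$. It is the norm of an average of independent centered vectors bounded by $s=2+1/c$. Thus $\mathrm ES_\beta\le s/\sqrt n$, and changing one observation changes $S_\beta$ by at most $2s/n$.

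The inequality of McDiarmid (1989) applies to a function of $n$ independent variables that changes by at most $a$ when one variable is changed. It states that the function exceeds its mean by $u$ with probability at most $\exp\{-2u^2/(na^2)\}$. Taking $u=s\sqrt{2r\log n/n}$ gives

$$\mathrm P\Big(\max_{\beta\in V_n}S_\beta>s/\sqrt n+u\Big)\le|V_n|\,n^{-r}\longrightarrow0.$$

Hence $S^2=\mathrm O_p(\log n/n)=\mathrm O_p(\lambda^2)$, because $\rho<1/2$. This proves (A.6). □

### A.5. Proof of Proposition 4.1

*Proof.* Let $X$, $R$ and $Y$ be independent and uniform on $[0,1]$, $\{0,1\}$ and $\{-1,1\}$. Then $\mu^0=0$, and a working model is determined by its mean. We take $\mathbb B=(-1,1)$ and $\beta^0=0$.

Let $k(x,x')=e^{xx'-1}$, so that $\|\sum a_jx^j\|_{\mathcal H}^2=e\sum j!\,a_j^2$. This space contains all polynomials, so $k$ is universal. On its unit ball $|a_j|\le(j!)^{-1/2}$, so the entropy is $\mathrm O(\log^2(1/\epsilon))$ and we may take $p=1/4$. Put $d=1/10$, $\lambda=n^{-1/4}$ and $t=n^{-1/10}/8$. Then $\kappa_1=3/10$ and $\lambda n^{\kappa_1}\to\infty$.

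In both examples below, $t\le\widehat\pi\le3/4$ and $\widehat\pi(x)\to x/2$ uniformly. (Resetting $\widehat\pi(0)=1/2$ makes the limit positive everywhere and changes nothing else.) The pseudo-responses $Z_i=Z_i(\widehat\pi,\widehat\mu)$ are independent and identically distributed, and are bounded by $\mathrm O(n^{1/10})$.

Comparison with $f=0$ in Lemma 3.1 gives $\|f^{\mathrm{DR}}\|_{\mathcal H}\le\|Z\|_n/\sqrt\lambda=\mathrm O(n^{9/40})$. The first-order condition in the direction of the constant function is $\mathbb P_nZ=\mathbb P_nf^{\mathrm{DR}}+\lambda\langle f^{\mathrm{DR}},1\rangle$. Applying (2.2) to the centered $Z_i$ and $k_{X_i}$, we obtain

$$\int_0^1f^{\mathrm{DR}}(x)\,dx=\mathrm EZ+\mathrm O_p(n^{-1/40}).$$

The excess risk is at least the square of this integral. So consistency fails if $\mathrm EZ$ has a nonzero limit.

*Without (a).* Let $\mu(x,\beta)=\beta$ and $\widehat\beta=0$. Let $\widehat\pi(x)=x/2+t$ at the sample points with $R_iY_i=1$, and $\widehat\pi(x)=x/2+2t$ elsewhere. The $X_i$ are almost surely distinct, so $Z_i$ depends only on the $i$th observation, and

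$$\mathrm EZ=\frac12\int_0^1\Big(\frac1{x+2t}-\frac1{x+4t}\Big)dx\longrightarrow\frac{\log2}2.$$

*Without (b).* Let $\widehat\pi(x)=x/2+t$. Let $\mu(x,\beta)=\beta^2/(\beta^2+x^{10})$ for $x>0$, and $\mu(0,\beta)=0$. This is smooth in $\beta$ for each $x$. With $\widehat\beta=t^5=\mathrm O(n^{-1/2})$,

$$\mathrm EZ=\int_0^1\frac1{1+(x/t)^{10}}\Big(1-\frac1{x+2t}\Big)dx\longrightarrow-\int_0^\infty\frac{du}{(1+u^{10})(u+2)}<0.$$

□
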